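# A Short Proof of the Convergence Rates for the Inverse Principal Orthogonal Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Fan and Kong estimate a large precision matrix in the presence of latent variables by inverting a principal orthogonal decomposition (IPOD). We give a short proof of their main theorem, which bounds the error in the spectral and Frobenius norms for strongly mixing data and a diverging number of latent variables. One identity between two projections controls both the residual covariance matrix and the final inversion. The proof needs no estimates of factors or loadings, no rotation matrix and no eigenvector perturbation theorem, and it improves the dependence on the number of latent variables. We also make explicit three requirements that the original proof uses tacitly, and show by examples that the printed statement needs correcting.

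**Key words:** Approximate factor model, entrywise perturbation bound, latent Gaussian graphical model, precision matrix.

## 1 Introduction

Asset returns, gene expression levels and many other large collections of measurements share a few unobserved sources of variation. Their precision matrix is then dense, even if the graph that remains after conditioning on those sources is sparse. An estimator has to separate these two kinds of dependence.

A penalized likelihood approach to this problem is given in [6]. The IPOD approach of Tang, Fan and Kong [14] instead removes $K$ principal components from the sample covariance matrix, applies the CLIME method [4] to the remainder, and restores the low rank part by the Woodbury formula. Their main theorem [14, Theorem 2.3] gives the convergence rates of this estimator. There are two difficulties. The remainder must be accurate in every entry, and the inversion must be stable although the spectral error of the low rank part can diverge.

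The earlier proofs known to us first show that the loadings or eigenvectors are well estimated. The proof in [14] imports such bounds from the theory of the POET estimator [8], which expands the estimated factors around a random rotation of the true ones, following [1]. It then bounds six terms of the Woodbury formula in each norm. Bai and Ng [2] shorten the factor expansions for fixed $K$, still using rotation matrices. The closest result is that of Fan, Liu and Wang [9], who obtain the spectral rate of the same estimator for fixed $K$, independent data and distinct leading eigenvalues, through entrywise consistency of each eigenvector. Deterministic entrywise bounds for eigenvectors and eigenspaces are developed in [5,10,11], and entrywise bounds for factor-adjusted time series in [3].

We bypass this step. Let $D$ be the difference between the estimated and true low rank parts, and let $\widehat P$ and $P$ project onto their ranges. Then
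$$(I-\widehat P)D(I-P)=0.$$
Using this identity twice gives the entrywise bound. Using it once more gives the stability of the inversion. The Frobenius rate follows from the spectral rate by counting ranks.

Our contribution has two parts. The first is the proof, which quotes nothing about factor models or CLIME. Beyond textbook linear algebra, it uses only the scalar Bernstein inequality [13], also used in [8,14], and the classical covariance inequality for mixing sequences [7]. The second is a sharper rate under weaker growth conditions on $K$.

Several ingredients are familiar. Splitting a difference of matrices along their ranges is a device from the perturbation theory of pseudoinverses [15]. Bounding eigenvector coordinates by diagonal entries is customary in factor analysis; see, for example, [12]. Our treatment of the CLIME step condenses the argument of [4].

Section 2 describes the estimator and states the results. Section 3 gives two examples concerning the hypotheses. The conditions are listed in Appendix A, and Appendix B contains the complete proof.

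## 2 The IPOD estimator and main results

### 2.1 Model setting and method

We observe
$$y_t=Bf_t+\varepsilon_t\in\mathbb R^p,\qquad t=1,\dots,T,$$
where $B$ is $p\times K$. For each $t$, the vectors $f_t\sim N(0,I_K)$ and $\varepsilon_t\sim N(0,\Sigma_\varepsilon)$ are independent. Joint normality across time is not assumed. As in [14, (2.5)], the covariance matrix is $\Sigma=BB'+\Sigma_\varepsilon$. The target is $\Omega=\Sigma^{-1}$.

For a matrix $A$, let $|A|_1$ and $|A|_\infty$ be the sum and the maximum of the absolute entries. Let $\|A\|_2$ and $\|A\|_F$ be the spectral and Frobenius norms. Let $\|A\|_1$ and $\|A\|_{2,\infty}$ be the largest $\ell_1$ norm and the largest Euclidean norm of a column. For symmetric $A$, we write $\lambda_j(A)$ for its $j$th largest eigenvalue, and recall that $\|A\|_2\le\|A\|_1$. Limits are taken as $p,T\to\infty$, and $K$ may diverge. The letters $c,C$ denote positive constants that do not depend on $p,T,K$.

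The matrix $\Omega_\varepsilon=\Sigma_\varepsilon^{-1}=(\omega_{ij})$ belongs to the class $\mathcal U(q,s_p)$ if
$$\|\Omega_\varepsilon\|_1\le M,\qquad \max_j\sum_i|\omega_{ij}|^q\le s_p .$$
Here $M\ge1$ and $0\le q<1$ are constants, and $0^0=0$.

Let $\widehat\Sigma=T^{-1}\sum_t y_ty_t'$ have eigenvalues $\widehat\lambda_1\ge\dots\ge\widehat\lambda_p$ and orthonormal eigenvectors $\widehat\xi_j$. The first step of IPOD sets
$$\widehat B=(\widehat\lambda_1^{1/2}\widehat\xi_1,\dots,\widehat\lambda_K^{1/2}\widehat\xi_K),\qquad \widehat L=\widehat B\widehat B',\qquad \widehat\Sigma_\varepsilon=\widehat\Sigma-\widehat L .$$
As in [14, (2.10)], the true $K$ is used. Its selection is a separate question, which we do not consider.

The second step is CLIME as defined in [4]. Take any solution $\widetilde A=(\widetilde a_{ij})$ of
$$\min|X|_1\quad\text{subject to}\quad|\widehat\Sigma_\varepsilon X-I|_\infty\le\tilde\lambda. \tag{2.1}$$
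Let both the $(i,j)$ and $(j,i)$ entries of $\widehat\Omega_\varepsilon$ be whichever of $\widetilde a_{ij},\widetilde a_{ji}$ is smaller in absolute value. This symmetrization is part of the estimator whose theory [14] invokes. Finally, put
$$\widehat\Omega=\widehat\Omega_\varepsilon-\widehat\Omega_\varepsilon\widehat B(I_K+\widehat B'\widehat\Omega_\varepsilon\widehat B)^{-1}\widehat B'\widehat\Omega_\varepsilon. \tag{2.2}$$
We call $\tilde\lambda$ *admissible* if it satisfies the lower bound imposed in [14],
$$\tilde\lambda\ge\|\Omega_\varepsilon\|_1\,|\widehat\Sigma_\varepsilon-\Sigma_\varepsilon|_\infty .$$

Throughout, $L=BB'$, the matrix $P$ is the orthogonal projection onto the column space of $B$, and $\widehat P=\sum_{j\le K}\widehat\xi_j\widehat\xi_j'$.

### 2.2 Main results

We begin with a deterministic bound for the low rank part.

**Proposition 2.1.** *Let $L_0$ be any symmetric matrix with $L_0P=L_0$. Put $N=\widehat\Sigma-L_0$ and $\mu=\max\{\|P\|_{2,\infty},\|\widehat P\|_{2,\infty}\}$. Then*
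$$\|\widehat L-L_0\|_2\le2\|N\|_2,\qquad|\widehat L-L_0|_\infty\le2\mu\|N\|_{2,\infty}+3\mu^2\|N\|_2 .$$

In the model above $\mu=O_p(\sqrt{K/p})$, as one sees from the diagonals of $L$ and $\widehat\Sigma$. This leads to the rate
$$\eta_T=(K+1)\sqrt{\frac{K+\log p}{T}}+\sqrt{\frac Kp}.$$

**Lemma 2.1.** *Suppose that Conditions 1–4 in Appendix A hold, that $(\log p)^{2/\gamma-1}=o(T)$ with $\gamma$ as in Condition 1, and that $\eta_T\to0$. Then*
$$|\widehat\Sigma_\varepsilon-\Sigma_\varepsilon|_\infty=O_p(\eta_T),\qquad\|\widehat L-L\|_2=O_p(p\eta_T).$$

The next result is also deterministic. Apart from its constants it is due to [4], and we prove it for completeness.

**Theorem 2.1.** *If $\Omega_\varepsilon\in\mathcal U(q,s_p)$ and $\tilde\lambda$ is admissible, then, with $\tau=2M\tilde\lambda$,*
$$|\widehat\Omega_\varepsilon-\Omega_\varepsilon|_\infty\le\tau,\qquad\|\widehat\Omega_\varepsilon-\Omega_\varepsilon\|_2\le2s_p\tau^{1-q},\qquad p^{-1}\|\widehat\Omega_\varepsilon-\Omega_\varepsilon\|_F^2\le2s_p\tau^{2-q}.$$

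We can now state the main theorem.

**Theorem 2.2.** *Suppose that Conditions 1–4 hold, $\Omega_\varepsilon\in\mathcal U(q,s_p)$ and $(\log p)^{2/\gamma-1}=o(T)$. Let $r_T$ be any sequence with $\eta_T=O(r_T)$ and $s_pr_T^{1-q}\to0$. If $\tilde\lambda=O_p(r_T)$ and $\tilde\lambda$ is admissible with probability tending to one, then*
$$\|\widehat\Omega-\Omega\|_2=O_p(s_pr_T^{1-q}), \tag{2.3}$$
$$p^{-1}\|\widehat\Omega-\Omega\|_F^2=O_p\Big(s_pr_T^{2-q}+\frac{Ks_p^2}{p}\,r_T^{2-2q}\Big). \tag{2.4}$$

To recover [14, Theorem 2.3], take $r_T$ to be
$$\delta_T=\frac{K^3\sqrt{\log K}+K\sqrt{\log p}+K^2}{\sqrt T}+\frac{K^3}{\sqrt p}+\sqrt{\frac{\log p}{T}},$$
which satisfies $\eta_T\le2\delta_T$. Then (2.3) is (2.14) of [14], and (2.4) is (2.15) of [14] with its last two terms removed. The growth conditions $K^4\log^2(pT)=o(T)$ and $T^{1/4}K^3=o(\sqrt p)$ are not needed, and the exponent $6/\gamma-1$ is lowered to $2/\gamma-1$.

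By Lemma 2.1, the smallest admissible $\tilde\lambda$ is $O_p(\eta_T)$, so the faster rate $r_T=\eta_T$ is also available. Any deterministic $\tilde\lambda$ with $\tilde\lambda/\eta_T\to\infty$ is admissible with probability tending to one.

Three of our hypotheses are not printed in [14], although the results quoted in its proof require them. Each omission makes the printed statement false.

1. *The upper bound $\tilde\lambda=O_p(\delta_T)$.* The bounds of [4] are in terms of $\tilde\lambda$. If $\tilde\lambda\ge1$, the solution of (2.1) is zero, and hence $\widehat\Omega=0$.
2. *The bound on $\|\Sigma_\varepsilon\|_2$ in Condition 4.* This is assumed in [8]; see Assumption 3.2 there and the comment following it. Section 3.1 shows that without it both rates can fail for every admissible $\tilde\lambda$.
3. *The condition $s_p\delta_T^{1-q}\to0$.* This says that the asserted spectral rate tends to zero, and its analogue is assumed in [8]. Section 3.2 shows that without it both rates can fail when all other hypotheses hold.

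## 3 Examples

The examples are not used in the proofs. In both, the observations are independent, $K=1$, $q=0$ and $p=2T$, and all printed hypotheses of [14, Theorem 2.3] hold.

### 3.1 An unbounded idiosyncratic covariance

Let $B=(1,0,\dots,0)'$ and $\Sigma_\varepsilon=\operatorname{diag}(p,1,\dots,1)$. Then $\Sigma=\operatorname{diag}(p+1,1,\dots,1)$ and $s_p=\|\Omega_\varepsilon\|_1=1$.

Let $S$ be $\widehat\Sigma$ with its first row and column deleted. Since $E\|S-I\|_F^2\le2p^2/T$, eigenvalue interlacing gives
$$\|\widehat\Sigma_\varepsilon\|_2=\widehat\lambda_2\le\|S\|_2=o_p(p).$$
Thus $|\widehat\Sigma_\varepsilon-\Sigma_\varepsilon|_\infty\ge p/2$ with probability tending to one. On this event every admissible $\tilde\lambda$ gives $\widehat\Omega=0$. Both losses tend to one, while both asserted rates tend to zero.

### 3.2 A rate that does not tend to zero

Let $k\to\infty$ through even integers and take $T=k^6\lceil\log k\rceil$, so that $\delta_T\asymp k^{-3}$. With $J=k^{-1}\mathbf 1_k\mathbf 1_k'$, consider the commuting projections
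$$J_1=J\otimes I_k\otimes I_k,\qquad J_2=I_k\otimes J\otimes I_k,\qquad J_3=I_k\otimes I_k\otimes J.$$
Let $A_0$ and $H$ be the $p\times p$ block diagonal matrices with blocks $5I-2(J_1+J_2+J_3)$ and $2J_1J_2J_3$, respectively. Set $\Omega_\varepsilon=A_0+H$. Its eigenvalues lie in $\{1,3,5\}$, and $\|\Omega_\varepsilon\|_1\le13$, $s_p=k^3$ and $\Sigma_\varepsilon H=H$.

Let $B=u+v$, where $u=\mathbf 1_p$ and $v=(1,-1,1,-1,\dots)'$. Then $\lambda_1(\Sigma)=2p+1$. Since $A_0u=-u$ and $A_0v=v$, we have $B'A_0B=0$ and $\|A_0B\|_2^2=2p$.

Choose $\tilde\lambda=13|\widehat\Sigma_\varepsilon-\Sigma_\varepsilon|_\infty+2k^{-3}$. This is admissible, and it is $O_p(\delta_T)$ by Lemma 2.1. The matrix $A_0$ is feasible in (2.1), because
$$\widehat\Sigma_\varepsilon A_0-I=(\widehat\Sigma_\varepsilon-\Sigma_\varepsilon)A_0-H,\qquad\|A_0\|_1\le11,\qquad|H|_\infty=2k^{-3}.$$
Theorem 2.1 gives $|\widehat\Omega_\varepsilon-A_0|_\infty=O_p(k^{-3})$. Each column of $A_0$ has at most $3k$ nonzero entries, so (B.5) below yields $\|\widehat\Omega_\varepsilon-A_0\|_2=O_p(k^{-2})$.

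The matrix $\widehat L-L$ has rank at most two and spectral norm $O_p(pk^{-3})$. Therefore
$$1+\widehat B'\widehat\Omega_\varepsilon\widehat B=1+\operatorname{tr}\{\widehat\Omega_\varepsilon(\widehat L-L)\}+B'(\widehat\Omega_\varepsilon-A_0)B=O_p(pk^{-2}),$$
whereas $\|\widehat\Omega_\varepsilon\widehat L\widehat\Omega_\varepsilon\|_2=2p+o_p(p)$. By (2.2), $\|\widehat\Omega-\Omega\|_2^{-1}=O_p(k^{-2})$, where the error counts as infinite if (2.2) is undefined. The error is thus at least of order $k^2$. The printed rates would give $\|\widehat\Omega-\Omega\|_2=O_p(1)$ and $\|\widehat\Omega-\Omega\|_F^2=O_p(k^3\log k)$, so both fail.

# Appendices

## A Technical conditions

**Condition 1.** The process $(y_t',f_t')'$ is stationary, and its strong mixing coefficients satisfy $\alpha(h)\le\exp(-c_0h^{\gamma_1})$ for all $h\ge1$, with constants $c_0,\gamma_1>0$. We put $\gamma=\gamma_1/(1+\gamma_1)$.

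**Condition 2.** If $K\ge1$, then $p/M\le\lambda_K(\Sigma)\le\lambda_1(\Sigma)\le Mp$.

**Condition 3.** $|B|_\infty\le M$.

**Condition 4.** $\|\Sigma_\varepsilon\|_2\le M$.

After enlarging $M$, Conditions 1 and 3 are those of [14], and Condition 2 follows from Condition 2 there. Let $b_i'$ be the $i$th row of $B$. For $K\ge1$ and large $p$, the conditions and Weyl's inequality give
$$\|b_i\|_2^2\le M^2K,\qquad\|B\|_2^2\le Mp,\qquad\lambda_K(L)\ge p/M-M\ge cp. \tag{A.1}$$

## B Proofs

### B.1 Lemma B.1 and its proof

Define
$$\widehat\Sigma_f=T^{-1}\sum_tf_tf_t',\qquad W=\widehat\Sigma-B\widehat\Sigma_fB'-\Sigma_\varepsilon.$$

**Lemma B.1.** *Under Conditions 1, 3 and 4, if $(\log p)^{2/\gamma-1}=o(T)$, then*
$$|W|_\infty=O_p\Big(\sqrt{\tfrac{(K+1)\log p}{T}}\Big),\qquad\|W\|_F=O_p\Big(p\sqrt{\tfrac{K+1}{T}}\Big),\qquad\|\widehat\Sigma_f-I_K\|_F=O_p\Big(\tfrac K{\sqrt T}\Big).$$

*Proof.* Let $(X_t)$ be a centered real sequence with the mixing rate of Condition 1 and with $\Pr(|X_t|>u)\le e^{1-u}$ for all $u>0$. By [13, Theorem 1 and Remark 1], for $T\ge4$ and $x>1$,
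$$\Pr\Big(\Big|\sum_{t\le T}X_t\Big|\ge x\Big)\le T\exp(-cx^\gamma)+2\exp\Big(-\frac{cx^2}{T(1+V)}\Big). \tag{B.1}$$
Here $c$ depends only on $c_0$ and $\gamma_1$. The quantity $V$ is the supremum, over $t$ and $m\ge1$, of $\operatorname{var}(\bar X_t)+2\sum_{s>t}|\operatorname{cov}(\bar X_t,\bar X_s)|$, where $\bar X_t$ is $X_t$ clipped to $[-m,m]$.

Davydov's inequality [7] states that $|\operatorname{cov}(U,Z)|\le C\alpha(h)^{1/2}(EU^4\,EZ^4)^{1/4}$ when $U$ and $Z$ are functions of $X_t$ and $X_{t+h}$. Summing over $h$ gives $V\le C$ and $E(\sum_{t\le T}X_t)^2\le CT$.

The entry $W_{ij}$ is the average over $t$ of
$$(b_i'f_t)\varepsilon_{tj}+(b_j'f_t)\varepsilon_{ti}+\varepsilon_{ti}\varepsilon_{tj}-E(\varepsilon_{ti}\varepsilon_{tj}).$$
The normal variables $b_i'f_t$ and $\varepsilon_{ti}$ have variances at most $M^2K$ and $M$. After division by $C\sqrt{K+1}$, this sequence therefore satisfies the assumptions on $(X_t)$. So does each entry of $(f_tf_t'-I_K)/C$.

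The second moment bound and Markov's inequality give the two Frobenius bounds. For the remaining bound, take $x=C\sqrt{T\log p}$ in (B.1), with $C$ large, and sum over the $p^2$ entries. The sum tends to zero, because the growth condition implies $\log(pT)=o\{(T\log p)^{\gamma/2}\}$. □

### B.2 Proof of Proposition 2.1

Put $D=\widehat L-L_0$ and $\widehat Q=I-\widehat P$. Since $L_0$ has rank at most $K$, Weyl's inequality gives $\|\widehat\Sigma-\widehat L\|_2=\widehat\lambda_{K+1}\le\|N\|_2$. Hence $\|D\|_2\le2\|N\|_2$.

From $\widehat Q\widehat L=0$ and $L_0(I-P)=0$ we get $\widehat QD(I-P)=0$, that is,
$$D=\widehat PD+\widehat QDP. \tag{B.2}$$
Also $\widehat PD=\widehat PN$, because $\widehat P\widehat L=\widehat P\widehat\Sigma$. Thus (B.2) and its transpose read
$$D=\widehat PN-\widehat PNP+DP,\qquad D=N\widehat P+PD\widehat Q.$$
Substituting the second equation into the last term of the first gives
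$$D=\widehat PN+N\widehat PP-\widehat PNP+PD\widehat QP.$$
For symmetric $X,Z$ and any $Y$, the Cauchy–Schwarz inequality gives $|XYZ|_\infty\le\|X\|_{2,\infty}\|Y\|_2\|Z\|_{2,\infty}$. So the first two terms have entries at most $\mu\|N\|_{2,\infty}$, the third at most $\mu^2\|N\|_2$, and the fourth at most $\mu^2\|D\|_2\le2\mu^2\|N\|_2$. □

### B.3 Proof of Lemma 2.1

If $K=0$, then $\widehat L=L=0$ and $\widehat\Sigma_\varepsilon-\Sigma_\varepsilon=W$, so Lemma B.1 suffices.

For $K\ge1$, apply Proposition 2.1 with $L_0=B\widehat\Sigma_fB'$, so that $N=\Sigma_\varepsilon+W$. By Lemma B.1,
$$\|N\|_{2,\infty}\le M+\sqrt p\,|W|_\infty=O_p\Big(1+\sqrt{\tfrac{pK\log p}{T}}\Big),\qquad\|N\|_2\le M+\|W\|_F=O_p\Big(1+p\sqrt{\tfrac KT}\Big).$$
The second assertion of the lemma follows:
$$\|\widehat L-L\|_2\le2\|N\|_2+\|B\|_2^2\|\widehat\Sigma_f-I_K\|_2=O_p(p\eta_T).$$
As $\eta_T\to0$, Weyl's inequality and (A.1) show that, with probability tending to one,
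$$\min\{\lambda_K(L),\lambda_K(\widehat L)\}\ge cp. \tag{B.3}$$

On this event $cpP\preceq L$ and $cp\widehat P\preceq\widehat\Sigma$ in the positive semidefinite order. The diagonal entries of $L$ are at most $M^2K$. Those of $\widehat\Sigma$ are at most $M^2K\|\widehat\Sigma_f\|_2+M+|W|_\infty=O_p(K)$. The squared column norms of an orthogonal projection are its diagonal entries, so $\mu^2=O_p(K/p)$.

Finally, $\widehat\Sigma_\varepsilon-\Sigma_\varepsilon=W-(\widehat L-L_0)$, and hence
$$|\widehat\Sigma_\varepsilon-\Sigma_\varepsilon|_\infty\le|W|_\infty+2\mu\|N\|_{2,\infty}+3\mu^2\|N\|_2=O_p\Big(K\sqrt{\tfrac{\log p}T}+\tfrac{K^{3/2}}{\sqrt T}+\sqrt{\tfrac Kp}\Big)=O_p(\eta_T).\qquad\square$$

### B.4 Proof of Theorem 2.1

Write $A=\Omega_\varepsilon$, $\widehat A=\widehat\Omega_\varepsilon$ and $\Delta=\widehat\Sigma_\varepsilon-\Sigma_\varepsilon$. Problem (2.1) separates over columns. Each column of $\widetilde A$, and hence of $\widehat A$, therefore has $\ell_1$ norm at most that of the same column of any feasible matrix.

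The matrix $A$ is feasible, since $|\widehat\Sigma_\varepsilon A-I|_\infty=|\Delta A|_\infty\le|\Delta|_\infty\|A\|_1\le\tilde\lambda$. Thus $\|\widetilde A\|_1\le\|A\|_1$, and
$$|\widetilde A-A|_\infty=\big|A\{(\widehat\Sigma_\varepsilon\widetilde A-I)-\Delta\widetilde A\}\big|_\infty\le M(\tilde\lambda+\tilde\lambda)=\tau. \tag{B.4}$$
As $A$ is symmetric, also $|\widehat A-A|_\infty\le\tau$.

If two vectors satisfy $|x-a|_\infty\le\tau$, then $|x_i-a_i|\le|x_i|-|a_i|+2\min(|a_i|,\tau)$. This is the triangle inequality when $|a_i|\le\tau$, and otherwise the right side is at least $\tau$. If moreover $|x|_1\le|a|_1$, summing over $i$ gives
$$|x-a|_1\le2\sum_i\min(|a_i|,\tau)\le2\tau^{1-q}\sum_i|a_i|^q. \tag{B.5}$$
Applied to the columns of $\widehat A$ and $A$, this yields $\|\widehat A-A\|_2\le\|\widehat A-A\|_1\le2s_p\tau^{1-q}$. The last assertion follows from $p^{-1}\|X\|_F^2\le\|X\|_1|X|_\infty$. □

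### B.5 Proof of Theorem 2.2

If $K=0$, the result is Theorem 2.1, so let $K\ge1$. Keep the notation $A,\widehat A,\widehat Q$, and put $\rho_T=s_pr_T^{1-q}$. The eigenvalues of $A$ lie in $[1/M,M]$, so $s_p\ge\omega_{11}^q\ge1/M$. Hence $r_T\to0$ and $\eta_T=O(\rho_T)=o(1)$, and Lemma 2.1 applies.

By Theorem 2.1, $\|\widehat A-A\|_2=O_p(\rho_T)$. We may therefore work on the event, of probability tending to one, that (B.3) holds and the eigenvalues of $\widehat A$ lie in $[1/(2M),2M]$. There the Woodbury formula gives
$$\widehat\Omega=(\widehat A^{-1}+\widehat L)^{-1},\qquad\Omega=(A^{-1}+L)^{-1}.$$
Both matrices have spectral norm at most $2M$. Writing $\widehat L^+$ for the pseudoinverse, we have
$$\widehat\Omega\widehat P=\widehat\Omega\widehat L\widehat L^+=(I-\widehat\Omega\widehat A^{-1})\widehat L^+ .$$
So $\|\widehat\Omega\widehat P\|_2\le C/p$ by (B.3). In the same way, $\|P\Omega\|_2\le C/p$.

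Now use $\Omega-\widehat\Omega=\widehat\Omega(\widehat\Omega^{-1}-\Omega^{-1})\Omega$, together with (B.2) for $L_0=L$ and $D=\widehat L-L$:
$$\Omega-\widehat\Omega=\widehat\Omega\widehat A^{-1}(A-\widehat A)A^{-1}\Omega+(\widehat\Omega\widehat P)D\Omega+\widehat\Omega\widehat QD(P\Omega).$$
Consequently,
$$\|\widehat\Omega-\Omega\|_2\le C\|\widehat A-A\|_2+Cp^{-1}\|\widehat L-L\|_2=O_p(\rho_T+\eta_T)=O_p(\rho_T),$$
which is (2.3).

By the Woodbury formula, $\widehat\Omega-\widehat A$ and $\Omega-A$ have rank at most $K$. Thus $R=(\widehat\Omega-\Omega)-(\widehat A-A)$ has rank at most $2K$, and $\|R\|_2=O_p(\rho_T)$. With Theorem 2.1, this gives
$$\|\widehat\Omega-\Omega\|_F^2\le2\|\widehat A-A\|_F^2+4K\|R\|_2^2=O_p\big(ps_pr_T^{2-q}+K\rho_T^2\big),$$
which is (2.4). □
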